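# The Optimal Energy-Backlog Tradeoff for Many Asynchronous Servers

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider $S$ servers of finitely many types that process several classes of Poisson traffic. Each server works through frames on its own timeline, and commits to one of finitely many modes on each frame. Processing times are constant, or have densities and exponential moments. For every such system with load strictly inside capacity, we characterize the minimum of excess power plus weighted backlog through a deterministic least-squares problem. Up to constants and an additive $O(\log S)$ term, the lower and upper bounds are one expression evaluated at $S\log S$ and at $S/\log S$. The lower bound holds for all policies. The upper bound is achieved by a centralized algorithm that knows the arrival rates. The growth in $S$ is not determined by mean values. For example, when the load forces identical servers to mix two speeds and job sizes are gamma with shape $a$, the optimal cost is $S^{a/(2a+1)}$ up to a logarithmic factor. Thus every exponent in $(0,1/2)$ occurs.**

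## I. Introduction

We consider the asynchronous processing system of Neely [1]. A server starts a frame by choosing a mode, which fixes the jobs it takes, its energy, and the law of its processing time. It then idles for a chosen time and starts another frame. Decisions cannot be revised, and different servers make them at different times.

Work in [1] identifies the minimum power needed for stability, and comes within $O(1/V)$ of it with $O(V)$ backlog. Work in [2][3] extends the method to random frames and other coupled renewal systems. The constants in these guarantees grow with the number of servers $S$. This growth can be real. Identical servers that use the rule of [1] with a common tie-break stay in lockstep, and so carry a backlog of order at least $S$. This leaves a basic question. For a given system, how much excess power and backlog is unavoidable when $S$ is large?

This paper answers the question up to logarithms, for finite mode sets and Poisson loads strictly inside capacity. Processing times can be constant, as in [1], or can have densities and exponential moments. We reduce the control problem, whose state contains $S$ clocks, to the problem of absorbing *one extra job* in a linear fluid model (Theorems 1 and 2). The reduction needs no non-degeneracy or local stability assumption, and is uniform in the weight $V\ge1$.

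The reduction gives the growth of total excess power plus total backlog. Up to logarithmic factors:

- The cost never exceeds $S^{1/2}$. It reaches this order if a matrix $G(z)$, built from Laplace transforms of the frame lengths, has dependent rows somewhere in the open right half-plane. Otherwise, if $G$ is square and rational, the exponent is one of $0,\frac13,\frac25,\frac37,\ldots$, and is read from the poles of $G^{-1}$ (Theorem 3).
- For identical servers that must mix two speeds, gamma job sizes of shape $a$ give exponent $a/(2a+1)$. Exponential sizes give $1/3$ (Theorem 4).
- For identical servers with constant processing times, an arbitrarily small change in one duration can move the cost from $O(\log^2S)$ to $S^{1/2}$ (Section V-C).

Optimal energy-delay tradeoffs for slotted systems of fixed size are developed in [4][5]. Asymptotically optimal energy management for large server pools is treated in [6][7], and logarithmic optimality gaps for many-server scheduling in [8]. The closest results concern discrete-time, finite-state systems with $S$ coupled arms. Under non-degeneracy and unichain assumptions, [9][10] obtain a bounded total gap when a local stability condition holds, and [9] proves a total gap of order at least $\sqrt S$ for a class of locally unstable restless bandits. Theorem 3(a) is an analogue of that lower bound. Those results do not treat queues with continuous frame lengths, or the range between the two extremes. A range of regret exponents appears in [11] for online allocation, where it comes from the shape of a reward distribution.

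Two ingredients are classical. Right half-plane zeros are known to limit quadratic control with cheap inputs [12], and such control problems are solved by spectral factorization [13]. The new step is to show that a quadratic problem of this kind governs all policies for a system with linear costs, integer jobs, and committed servers.

## II. Problem Formulation

Jobs of class $n\in\{1,\ldots,N\}$ arrive according to independent Poisson processes $A_n(t)$ with rates $S\lambda_n>0$. Define $\tilde A_n(t)\triangleq A_n(t)-S\lambda_nt$. There are finitely many server types, and $\pi_kS$ servers have type $k$, for fixed fractions $\pi_k>0$. We take $S\ge2$. At time 0 the queues $Q_n$ are empty and every server starts a frame.

On each frame, a type $k$ server chooses a mode $m$ from a finite set $\mathcal M_k$. These sets are disjoint. The server immediately removes $\min[Q_n,\mu_{mn}]$ jobs from each queue $n$, where $\mu_{mn}$ is a non-negative integer. It then processes for a time distributed as $D_m>0$, with mean $d_m$, and uses energy $e_m\ge0$. When processing ends, it chooses an idle time $I\in[0,I_k^{max}]$, where $I_k^{max}>0$. Idling uses power $p_k\ge0$. The next frame starts when the idle time ends.

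Given its mode, a processing time is independent of the arrival processes and of everything that precedes the frame. It is observed only as it elapses. A *policy* can be centralized and randomized, and can use all parameters and the entire past.

### A. Mode Selection Assumptions

Assume that each $D_m$ is either constant, or has a density and a finite exponential moment. As in [1], assume that each type has a *null mode* with constant processing time and no service.

Throughout, $C$ and $c$ are positive constants that depend only on the parameters above, and not on $S$, the policy, or the values $V$ and $\eta$ introduced later. We write $\asymp$ for equality up to such constants.

There is a $d_0>0$ with $\Pr[D_m\ge d_0]\ge1/2$ for all $m$. The number of frames one server starts in a unit interval is thus dominated by a fixed negative binomial variable. Hence:

$$\mathbb E\big[(\text{number of frames started in }[t,t+1])^2\big]\le CS^2 \tag{1}$$

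### B. The Minimum Power

Let $Sx_m$ be the rate of mode $m$ frames, and let $Sy_k$ be the mean number of idle type $k$ servers. In these variables the fractional program of [1] is linear:

$$\begin{aligned}\text{Minimize:}\quad&\textstyle\sum_me_mx_m+\sum_kp_ky_k\\ \text{Subject to:}\quad&\textstyle\sum_m\mu_{mn}x_m\ge\lambda_n\ \ \forall n,\qquad x_m\ge0\ \ \forall m\\&\textstyle\sum_{m\in\mathcal M_k}d_mx_m+y_k=\pi_k\ \ \forall k\\&\textstyle0\le y_k\le I_k^{max}\sum_{m\in\mathcal M_k}x_m\ \ \forall k\end{aligned}$$

Let $p^*$ be its value. Assume the load is *strictly inside capacity*, meaning that some feasible point satisfies all $N$ class constraints strictly.

By the Goldman-Tucker theorem [14], there are primal and dual optimal solutions for which each inequality has either a positive slack or a positive multiplier. Fix such a pair, with primal part $(x^*,y^*)$, and define $I_k^*\triangleq y_k^*/\sum_{m\in\mathcal M_k}x_m^*$.

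Call a mode *optimal* if $x_m^*>0$. Every type has one. Call a class *tight* if its constraint holds with equality, and call a type *tight* if $I_k^*\in\{0,I_k^{max}\}$. Other classes and types are *loose*.

The dual solution gives numbers $\nu_k$ and $\alpha_n,c_m,\sigma_k\ge0$ such that $p^*=\sum_n\alpha_n\lambda_n+\sum_k\nu_k\pi_k$ and, for all $m\in\mathcal M_k$ and $I\in[0,I_k^{max}]$:

$$e_m+p_kI=\sum_n\alpha_n\mu_{mn}+\nu_k(d_m+I)+c_m+\sigma_k|I-I_k^*| \tag{2}$$

Here $\alpha_n>0$ exactly for tight classes, $\sigma_k>0$ exactly for tight types, and $c_m=0$ exactly for optimal modes. Call $c_m+\sigma_k|I-I_k^*|$ the *reduced cost* of a frame.

### C. Time Averages

Consider all frames started in $[0,t]$. Let $\mathcal E(t)$ be their total energy, $\mathcal R(t)$ their total reduced cost, and $B_n(t)$ the sum of their $\mu_{mn}$ values. Then $A_n=Q_n+B_n-W_n$, where the non-decreasing process $W_n$ counts unused service. Define the *excess power* and the *backlog*:

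$$\Delta\triangleq\limsup_{t\to\infty}\frac{\mathbb E[\mathcal E(t)]}t-Sp^*,\qquad\overline Q\triangleq\limsup_{t\to\infty}\frac1t\int_0^t\sum_n\mathbb E[Q_n(s)]\,ds$$

Both are totals over the whole system. For $V\ge1$, define $J^*(S,V)$ as the infimum of $\Delta+\overline Q/V$ over all policies.

*Lemma 1:* Under any policy, as $t\to\infty$:

$$\mathbb E[\mathcal E(t)]-Sp^*t=\sum_n\alpha_n\mathbb E[B_n(t)-A_n(t)]+\mathbb E[\mathcal R(t)]+o(t)$$

*Proof:* Sum (2) over the frames started in $[0,t]$. By independence, replacing each $d_m$ by the actual processing time does not change the expectation. The frames of one server have total length $t$ plus an overshoot. The overshoot is at most the square root of the sum of the squared frame lengths, and so has mean $O(\sqrt t)$. □

## III. Optimality over All Policies

For $m\in\mathcal M_k$, define $T_m\triangleq D_m+I_k^*$ if $k$ is tight, and $T_m\triangleq D_m$ otherwise. Define $\ell(t)\triangleq V^{-1}e^{-t/V}$ for $t\geq 0$. Functions on $[0,\infty)$ are extended by zero, $*$ is convolution, and $\|\cdot\|$ is the $L^2$ norm.

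Let $g(t)$ be the matrix with one row for each tight class, one row for each tight type, and one column $g_m(t)$ for each optimal mode:

$$g_{nm}(t)\triangleq\mu_{mn}\ell(t),\qquad g_{km}(t)\triangleq\chi\{m\in\mathcal M_k\}\Pr[T_m>t]$$

Here $\chi$ is an indicator. Write $\mathbf 1_j$ for a coordinate vector. For $\eta>0$, define:

$$\Phi(\eta)\triangleq\sum_{n\text{ tight}}\ \min_{u\in L^2[0,\infty)}\Big[\|\ell\,\mathbf 1_n-g*u\|^2+\eta^2\|u\|^2\Big] \tag{3}$$

In (3), one extra class $n$ job arrives at time 0, and the vector $u(t)$ is the resulting change in the rates of the optimal modes. The first term charges for disturbing the queues and the number of occupied servers. Let $u^n$ be the minimizer, $r^n\triangleq\ell\mathbf 1_n-g*u^n$ its residual, and $\Phi_n$ its value. Taking $u=0$ shows $\Phi\le N/(2V)$.

The next two theorems hold for all $S$ and all $V\ge1$, with a sufficiently large constant $\Gamma$.

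*Theorem 1:* If $\eta\ge(\log S)/S$ and $\Phi(\eta)\ge\Gamma\eta^2S\log S$, then every policy satisfies:
$$\Delta+\overline Q/V\ge\eta S$$

*Theorem 2:* If $\Gamma(\log S)/S\le\eta\le1/\Gamma$ and $\Phi(\eta)\le\eta^2S/(\Gamma\log S)$, then the algorithm of Section IV satisfies:
$$\Delta\le C\eta S,\qquad\overline Q\le CV\eta S$$

Define $\eta^*(x)\triangleq\inf\{\eta>0:\Phi(\eta)\le x\eta^2\}$. The ratio $\Phi(\eta)/\eta^2$ is non-increasing, and $J^*\ge0$ by (6) below. Thus, for all large $S$, uniformly in $V\ge1$:

$$S\,\eta^*(\Gamma S\log S)-\log S\ \le\ J^*(S,V)\ \le\ CS\,\eta^*\!\Big(\frac S{\Gamma\log S}\Big)+C\log S \tag{4}$$

In particular, $J^*(S,1)=O(\sqrt{S\log S})$ for every system.

### A. A Test Process

The proof of Theorem 1 correlates an arbitrary policy with the arrivals filtered by $r^n$. The optimality condition for (3) is the first identity below. Taking its inner product with $u^n$ gives the second:

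$$\eta^2u^n_m(t)=\int_0^\infty g_m(x)\cdot r^n(t+x)\,dx,\qquad\int_0^\infty r^n_n(t)\ell(t)\,dt=\Phi_n \tag{5}$$

*Lemma 2:* Assume the hypotheses of Theorem 1, and define $b\triangleq\sqrt{S\Phi\log S}$. Let $f$ be a coordinate of $r^n$ or of $\eta u^n$, and let $Y=f*d\tilde A_n$. For all $t\ge0$ and all random variables $X$:

$$\mathbb E\Big[\sup_{s\in[t,t+1]}Y(s)^2\Big]\le Cb^2,\qquad\mathbb E|Y(t)X|\le Cb\Big(\mathbb E|X|+\frac{\sqrt{\mathbb E[X^2]}}S\Big)$$

*Proof:* The entries of $g$ have total variation at most $C$. On $(0,\infty)$ we therefore have $\|(r^n)'\|\le1+C\|u^n\|$, and (5) gives $\|\eta(u^n)'\|\le C\|r^n\|/\eta$. Since $\Phi\ge\eta^2$:

$$\|f\|\le\sqrt\Phi,\qquad\|f'\|\le C\sqrt\Phi/\eta,\qquad\sup f^2\le2\|f\|\|f'\|\le C\Phi/\eta$$

Because $\eta S\ge\log S$, this gives $\sup|f|\log S\le Cb$. Bernstein's inequality for Poisson integrals then yields $\Pr[|Y(t)|>Cbx]\le2S^{-x}$ for $x\ge1$. The amount by which $|Y(t)|$ exceeds $2Cb$ thus has second moment $O(b^2/S^2)$. The second claim follows by Cauchy-Schwarz.

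The tail bound also proves the first claim for the maximum over a grid of spacing $S^{-2}$. Between grid points, use:

$$Y(s)=f(0)\tilde A_n(s)+\int_0^s(f'*d\tilde A_n)(v)\,dv$$

The largest oscillation of the first term over a cell has root mean square at most $C|f(0)|\log S\le Cb$. For the second term, Cauchy-Schwarz gives the bound $S^{-1}\sqrt{S\lambda_n}\|f'\|\le Cb$. □

### B. The Lower Bound

*Proof:* (Theorem 1) Suppose $J\triangleq\Delta+\overline Q/V$ is finite. Then there are times $\tau\to\infty$ along which $\sum_n\mathbb E[Q_n(\tau)]=o(\tau)$. Along these times, Lemma 1 gives:

$$\mathbb E\Big[\sum_n\alpha_nW_n(\tau)+\mathcal R(\tau)+\frac1V\int_0^\tau\sum_nQ_n(t)\,dt\Big]\le J\tau+o(\tau) \tag{6}$$

Let $i$ range over the frames that use optimal modes. Frame $i$ has start time $s_i$, mode $m_i$, and realized value $T_i$ of $T_{m_i}$. Define a vector $X(t)$, indexed by tight classes and tight types:

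$$X_n(t)\triangleq(\ell*dA_n)(t)-\sum_i\mu_{m_in}\ell(t-s_i)$$
$$X_k(t)\triangleq\pi_kS-\sum_{i:\,m_i\in\mathcal M_k}\chi\{s_i\le t<s_i+T_i\}$$

We have $X_n=\ell*(dQ_n+dB_n^\circ-dW_n)$, where $B_n^\circ$ is the part of $B_n$ due to non-optimal modes. Further, $\ell*dQ_n=(Q_n-\ell*Q_n)/V$. Hence:

$$\int_0^\tau|X_n|\,dt\le\frac2V\int_0^\tau Q_n\,dt+B_n^\circ(\tau)+W_n(\tau)$$

Each server is in exactly one frame at all times. So $\int_0^\tau|X_k|\,dt$ is at most the total length of the non-optimal frames started by $\tau$, plus the sum of $|I-I_k^*|$ over the optimal type $k$ frames started by $\tau$. Thus (6) implies:

$$\int_0^\tau\mathbb E|X(t)|\,dt\le CJ\tau+o(\tau) \tag{7}$$

Also, $\mathbb E|X(t)|^2\le CS^2$ by (1). For $X_k$, this holds because each frame counted either started in $[t-I_k^{max},t]$ or was being processed at time $t-I_k^{max}$.

Fix a tight class $n$ and define $Z\triangleq r^n*d\tilde A_n$. Given $m_i$, the value $T_i$ is independent of $s_i$ and of the entire arrival processes. So each indicator in $X_k$ can be replaced by its conditional mean:

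$$\mathbb E[Z(t)\cdot X(t)]=S\lambda_n\int_0^tr_n^n(x)\ell(x)\,dx-\mathbb E\sum_ig_{m_i}(t-s_i)\cdot Z(t) \tag{8}$$

Integrate (8) over $[0,\tau]$. By Lemma 2 and (7), the left side is at most $Cb(J+1)\tau+o(\tau)$. By (5), the first term on the right becomes $S\lambda_n\Phi_n\tau+o(\tau)$.

In the last term, extend the integral to $t=\infty$ for each frame with $s_i\le\tau$. By (1), Cauchy-Schwarz, and the exponential decay of $g$, the change is bounded as $\tau\to\infty$. Each $s_i$ is a stopping time, so later increments of $\tilde A_n$ have conditional mean zero. By (5), the extended term equals:

$$\mathbb E\sum_{s_i\le\tau}\int_{[0,s_i]}\int_0^\infty g_{m_i}(x)\cdot r^n(s_i-v+x)\,dx\,d\tilde A_n(v)=\eta\,\mathbb E\sum_{s_i\le\tau}(\eta u^n_{m_i}*d\tilde A_n)(s_i)$$

Apply (1) and the first claim of Lemma 2 on each unit interval. This bounds the expression by $C\eta Sb(\tau+1)$.

Letting $\tau\to\infty$ gives $S\lambda_n\Phi_n\le Cb(J+1+\eta S)$. Sum over $n$, divide by $b$, and use $\eta S\ge\log2$:

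$$\sqrt\Gamma\,\eta S\le\sqrt{S\Phi/\log S}\le C(J+\eta S)$$

The result follows when $\sqrt\Gamma\ge2C$. □

## IV. The Dynamic Algorithm

The algorithm issues *tickets*, each with a mode and a date. Ticket rates respond linearly to past randomness. Servers use their idle times to follow the ticket dates.

Assume the hypotheses of Theorem 2, and define $L\triangleq\eta S$. We can assume $V\le S$, since the hypothesis on $\Phi$ holds automatically at $V=S$ and the resulting algorithm also serves for larger $V$. Fix a small constant $\epsilon>0$, and then take $\Gamma$ large. The constants $C,c$ in this section do not depend on these two choices.

### A. Mean Rates and Filters

Choose a feasible point $(x^\circ,y^\circ)$ at which all class and idle inequalities are strict. To obtain one, mix a point with strict class constraints with a small amount of a point that idles for $I_k^{max}/2$ per frame. Define:

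$$(\bar x,\bar y)\triangleq(1-\eta)(x^*,y^*)+\eta(x^\circ,y^\circ),\qquad\rho_k\triangleq S\sum_{m\in\mathcal M_k}\bar x_m,\qquad\bar I_k\triangleq\frac{S\bar y_k}{\rho_k}$$

Then $\rho_k\asymp S$. The margin $\sum_m\mu_{mn}\bar x_m-\lambda_n$ is $\asymp\eta$ for tight classes, and at least $c$ for loose classes. For loose types, $\bar I_k\in[c,I_k^{max}-c]$. For tight types, $\delta_k\triangleq2|\bar I_k-I_k^*|\asymp\eta$. Let $\delta$ be the largest of $\eta$ and the $\delta_k$ values, and let $\psi$ be the uniform density on $[\delta,2\delta]$.

The next lemma shows that random processing times are no harder to absorb than random arrivals. A hat denotes a Laplace transform. Define:

$$h_m(z)\triangleq\frac{1-\mathbb E[e^{-zT_m}]}z$$

This is the transform of $\Pr[T_m>t]$.

*Lemma 3:* Suppose a tight type $k$ has an optimal mode $m$ whose processing time has a density. Then there is a $u^k$, with residual $r^k\triangleq e^{-t}\mathbf 1_k-g*u^k$, such that:
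$$\|r^k\|^2+\eta^2\|u^k\|^2\le C(\Phi(\eta)+\eta)$$
This holds for every $\eta\in(0,1]$ and $V\geq1$.

*Proof:* On $\operatorname{Re}z\ge0$, the transform $\mathbb E[e^{-zT_m}]$ has modulus less than 1 for $z\ne0$ and vanishes at infinity. Also $h_m(0)>0$. So $\phi(z)\triangleq1/((1+z)h_m(z))$ is bounded and analytic. Define:

$$\hat u^k\triangleq\frac{\phi}{1+\eta z}\Big(\mathbf 1_m-\sum_{n\text{ tight}}\mu_{mn}\hat u^n\Big)$$

Substitution gives:

$$\hat r^k=\frac{\eta z}{(1+z)(1+\eta z)}\mathbf 1_k-\frac{\phi}{1+\eta z}\sum_{n\text{ tight}}\mu_{mn}\hat r^n$$

The function with transform $\eta/(1+\eta z)$ has squared norm $\eta/2$. The bound follows by Plancherel's theorem. □

### B. The Tickets

A *stream* with rate $x(t)$ issues a ticket whenever $\int_0^tx$ reaches a new positive integer. Each non-optimal mode has one *regular* stream, of rate $S\bar x_m$. Each optimal mode has a regular stream of rate $S\bar x_m-\epsilon S$. It also has a *flexible* stream, whose rate is $\epsilon S+U_m(t)$ clipped to $[0,2\epsilon S]$.

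In this section $i$ indexes tickets in order of date. Ticket $i$ has date $s_i$, mode $m_i$, and type $k_i$, and its frame realizes a value $T_i$ of $T_{m_i}$. Define:

$$w_i(x)\triangleq\Pr[T_{m_i}\le x]-\chi\{T_i\le x\}$$

This function has mean zero given $m_i$, and total variation at most 2. Let $v_i$ be the signed measure $w_i\,dx+dw_i$. Then $e^{-t}*v_i=w_i$, and $v_i$ has total variation at most $C(1+T_i)$. The rate corrections are:

$$U(t)\triangleq\sum_{n\text{ tight}}(\psi*u^n*d\tilde A_n)(t)-{\sum_i}'(\psi*u^{k_i}*v_i)(t-s_i) \tag{9}$$

The primed sum is over tickets with a tight type, an optimal mode, and a non-constant processing time.

The filter $\psi$ delays by at least $\delta$, and each ticket will be started no later than its date. So all tickets dated up to $t+\delta$ are known at time $t$.

### C. The Mode and Idle Decisions

Define $b_k(t)\triangleq S\sum_{m\in\mathcal M_k}\bar x_m\int_0^t\Pr[T_m>x]\,dx$. Servers run null frames until they *enter* at the deterministic times below.

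- *Tight types.* Let $\kappa_k=0$ if $I_k^*=0$, and $\kappa_k=\delta_k$ otherwise. A server enters at the start of a frame. The number that have entered by time $t\ge0$ is $\lfloor b_k(t+\kappa_k)+\rho_k(\delta_k/2-\kappa_k)\rfloor$. A server that has entered and starts a frame at time $t$ takes the earliest unused ticket $i$ of its type. It runs mode $m_i$ and idles for $I_k^*-\kappa_k+s_i-t$. Its frame thus ends at $s_i+T_i-\kappa_k$. This is *valid* if $s_i\in[t,t+\delta_k]$.

- *Loose types.* In advance, assign $\lfloor\rho_k\bar I_k\rfloor$ servers to the flexible tickets dated in $[0,\delta]$ and to the earliest regular tickets. These dates are deterministic. Another $\lfloor b_k(t)\rfloor$ servers enter by time $t$, each by finishing the processing of a null frame. A server that has entered and finishes processing at time $t$ claims the earliest unclaimed flexible ticket of its type dated by $t+\delta$. If there is none, it claims the earliest unclaimed regular ticket. It idles until the date of the ticket and then runs its mode. This is *valid* if the idle times lie in $[0,I_k^{max}]$ and each ticket is claimed by its date.

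Without rounding, the number of servers used increases to $\pi_kS$ in both cases. So there are enough servers.

The algorithm runs in *epochs*, with the clock and the filters reset at the start of each. Define $H\triangleq S^4$. The rules above are followed until time $H$, or until they first fail to be valid. After that, all new frames are null. The next epoch begins a constant time $\tau_0\ge1$ after time $H$ has passed and all ticket frames have finished processing. The part of the epoch after time $H$ is the *pause*. The first epoch begins at time $\tau_0$.

A sequence of $j$ null frames with processing time $d$ can fill any length in $[jd,j(d+I_k^{max})]$. These intervals overlap for large $j$. So a large enough $\tau_0$ lets every server meet its entry time exactly.

### D. Performance Analysis

For the analysis, continue the ticket process to time $H+1$ regardless of validity, drawing independent $T_i$ values for tickets that are never run. Let $R_k(t)$ count the type $k$ tickets with $s_i\le t$, and let $E_k(t)$ count those with $s_i+T_i\le t$. For each tight class, define:

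$$Y_n\triangleq\ell*\Big(d\tilde A_n-\sum_m\mu_{mn}U_m\,dt\Big)$$

Here and below, $U_m=0$ for non-optimal modes.

*Lemma 4:* With probability at least $1-S^{-20}$, the following hold throughout $[0,H+1]$:

(a) $|U_m|\le\epsilon S$ for all modes, so that no clipping occurs.

(b) $|Y_n|\le\epsilon L$ for all tight classes.

(c) $|R_k-E_k-b_k|$ is at most $\epsilon L$ for tight types, and at most $C\epsilon S$ for loose types.

(d) On each interval of length $\delta$, every $A_n$ grows by at most $S\lambda_n\delta+\epsilon L$. For loose types, $E_k+b_k$ grows by at least $\rho_k\delta-C\epsilon L$.

*Proof:* Fix $t$, and consider a sum $\sum_if_i(t-s_i)$, where $f_i$ is determined by $(m_i,T_i)$ and has mean zero given $m_i$. The pair $(s_i,m_i)$ is determined by the arrivals and by the $T_j$ with $j<i$. So this is a martingale sum. Every interval of length $\delta$ contains at most $CS\delta$ tickets. We use two bounds, each of which fails with probability at most $S^{-100}$.

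(i) If $|f_i|\le C$ and the conditional variances sum to at most $v$, where $v\ge\log S$, then the sum has size at most $C\sqrt{v\log S}$. This is Bernstein's inequality for martingales.

(ii) If $f_i=\psi*f_i^\circ$ with $\|f_i^\circ\|\le a(1+T_i)$, then the sum has size at most $Ca\sqrt{S\log S}$.

To prove (ii), note that $f_i(x)^2\le\delta^{-1}\int_{x-2\delta}^{x-\delta}(f_i^\circ)^2$. Thus $|f_i|\le a(1+T_i)/\sqrt\delta$. Also, for a fixed mode and a fixed value $T$, the squares summed over all ticket dates are at most $CSa^2(1+T)^2$. Now use $e^x\le1+x+x^2e^{|x|}$ and the exponential moment of $T$. The moment generating function of the sum is then at most $\exp(C\zeta^2Sa^2)$ for $|\zeta|\le c\sqrt\delta/a$. Apply the Chernoff bound with $|\zeta|=c\sqrt{(\log S)/S}/a$.

Both bounds also hold for integrals of deterministic functions against $d\tilde A_n$, by the same calculations.

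Extend $Y$ to tight types by defining the vector:

$$Y\triangleq\sum_{n\text{ tight}}\mathbf 1_n\,\ell*d\tilde A_n-g*U-{\sum_i}'\mathbf 1_{k_i}w_i(\cdot-s_i)$$

Substituting (9) gives:

$$Y=\sum_{n\text{ tight}}\big[(\ell-\psi*\ell)\mathbf 1_n+\psi*r^n\big]*d\tilde A_n-{\sum_i}'\big[(w_i-\psi*w_i)\mathbf 1_{k_i}+\psi*r^{k_i}*v_i\big](\cdot-s_i)$$

The hypotheses give $\Phi+\eta\le2\eta^2S/(\Gamma\log S)$. By Lemma 3 and (ii), the residual terms contribute at most $CL/\sqrt\Gamma$ to $|Y(t)|$, and $|U(t)|\le CS/\sqrt\Gamma$.

Next, $|f-\psi*f|(x)$ is at most the variation of $f$ on $[x-2\delta,x]$. So the other terms of $Y(t)$ satisfy (i) with $v=CL$, and also contribute at most $CL/\sqrt\Gamma$. This gives (a) and (b) at time $t$.

Each stream stays within 1 of its integrated rate, and $\Pr[T_m>x]$ is monotone. So, in the absence of clipping:

$$(R_k-E_k-b_k)(t)=\sum_{m\in\mathcal M_k}\big(\Pr[T_m>\cdot\,]*U_m\big)(t)+\sum_{i:\,k_i=k}w_i(t-s_i)+O(1) \tag{10}$$

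For a tight type, this is $-Y_k(t)+O(1)$ plus the $w_i$ terms of non-optimal modes. Those modes have rate $O(L)$, so (i) applies with $v=CL$. For a loose type, use (a), and use (i) with $v=CS$. This gives (c).

Equation (10) also gives:

$$(E_k+b_k)(t)=\rho_kt+\sum_{m\in\mathcal M_k}\big(\Pr[T_m\le\cdot\,]*U_m\big)(t)-\sum_{i:\,k_i=k}w_i(t-s_i)+O(1)$$

The middle sum is $C\epsilon S$-Lipschitz by (a). Over an interval of length $O(\delta)$, the increments of the last sum and of $\tilde A_n$ satisfy (i) with $v=CL$. This gives (d).

For large $\Gamma$ these bounds hold with room to spare. Take a union bound over a grid of spacing $S^{-20}$. With probability at least $1-S^{-100}$, the number of arrivals plus $\sum_i(1+T_i)$ is at most $CS^5$. Over one cell, a function $\psi*f^\circ$ changes by at most $2S^{-10}\|f^\circ\|/\delta$, and the filters in (9) have $\|f^\circ\|\le C\sqrt S(1+T_i)$. So $U$ changes by $O(1)$, which proves (a) at all times. Finally, on each cell $A_n$ and $E_k$ are monotone, $R_k$ and $b_k$ change by $O(1)$, and $Y_n$ is non-decreasing up to $O(1)$. This extends (b)-(d) to all times. □

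Call an epoch *good* if the event of Lemma 4 holds, and *bad* otherwise.

*Lemma 5:* In a good epoch, the rules are valid up to time $H$.

*Proof:* Use induction over event times. While the rules remain valid, the physical frames match the ticket process.

For a tight type, the number of ticket frames started by time $t$ is:

$$E_k(t+\kappa_k)+\lfloor b_k(t+\kappa_k)+\rho_k(\delta_k/2-\kappa_k)\rfloor$$

By (a), $R_k(t+\delta_k)-R_k(t)=\rho_k\delta_k+O(\epsilon L)$. By (c), the number above is thus $R_k(t)+\rho_k\delta_k/2+O(\epsilon L)$ for either value of $\kappa_k$. Since $\rho_k\delta_k\ge cL$, it lies between $R_k(t)$ and $R_k(t+\delta_k)$. So the $j$th frame starts no later than the date of the $j$th ticket, and at most $\delta_k$ before it.

For a loose type, suppose a first flexible ticket is unclaimed at its date $s>\delta$. Every server that finished processing in $(s-\delta,s]$ must have claimed another flexible ticket dated in that interval. There are $O(\epsilon L)$ such tickets. By (d), there are at least $cL$ such servers, a contradiction.

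The number of flexible tickets claimed by time $t$ therefore exceeds the number dated by $t$ by an amount in $[0,C\epsilon L]$. By (c), the total number of claims is:

$$\lfloor\rho_k\bar I_k\rfloor+E_k(t)+\lfloor b_k(t)\rfloor=R_k(t)+\rho_k\bar I_k+O(\epsilon S)$$

So regular claims run $\rho_k\bar I_k+O(\epsilon S)$ tickets ahead of time $t$. Regular tickets have total rate $\rho_k-O(\epsilon S)$. A regular ticket claimed at time $t$ is thus dated $t+\bar I_k+O(\epsilon)$, which lies in $(t,t+I_k^{max})$. □

*Proof:* (Theorem 2) In a good epoch, frames start within $\delta$ of their dates. So for $t\le H$:

$$B_n(t)=\sum_m\mu_{mn}\int_0^t(S\bar x_m+U_m)\,ds+O(L)$$

For a tight class, the definition of $Y_n$ implies:

$$\tilde A_n(t)-\sum_m\mu_{mn}\int_0^tU_m\,ds=VY_n(t)+\int_0^tY_n\,ds$$

Combine these with Lemma 4(b), and recall that the mean service rate exceeds $S\lambda_n$ by an amount $\asymp L$. For $0\le s\le t\le H$:

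$$(A_n-B_n)(t)-(A_n-B_n)(s)\le CVL-(t-s) \tag{11}$$
$$B_n(H)\le A_n(H)+CLH \tag{12}$$

Inequality (11) also holds for loose classes, by parts (a) and (d) of Lemma 4 and their constant margin.

The pause is at most $\tau_0$ plus the largest of $CSH$ processing times. So its second moment is at most $C\log^2S$. The rules do not use the queues, so the ticket processes and pause lengths are i.i.d. over epochs. An interval $[0,t]$ meets at most $t/H+1$ epochs.

*Power.* In a good epoch, at most $CSH$ frames use optimal tickets, and each has reduced cost at most $C\delta$. At most $CLH$ frames use non-optimal tickets. The total time servers wait to enter is at most $C(S+H)$, because $\int_0^\infty(b_k(\infty)-b_k(t))\,dt\le CS$. Pauses and bad epochs add at most $CS\log S$ in expectation. The expected reduced cost per epoch is thus at most $CLH$. By (12), the expected service offered to a tight class per epoch is at most $(S\lambda_n+CL)H$. Lemma 1 gives $\Delta\le CL$.

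*Backlog.* Fix a class. Let $q_j$ be its backlog at the start of epoch $j$, and define $q_j'\triangleq(q_j-H)^+$. By (11), for $t\le H$:

$$Q_n(t)\le(q_j-t)^++\xi_j,\qquad\xi_j\triangleq CVL+\chi\{\text{bad}\}(H+A_n(H))$$

Let $\xi_j'$ be $\xi_j$ plus the number of arrivals in the pause. The backlog during the pause, and hence $q_{j+1}$, is at most $q_j'+\xi_j'$. The variables $\xi_j,\xi_j'$ and the pause length are independent of $q_j$. By Cauchy-Schwarz and $VL\le S^2$, we have $\mathbb E[\xi_j]\le CVL$ and $\mathbb E[\xi_j'^2]\le CH$. In particular, $\mathbb E[\xi_j']\le H/2$.

Define $z_j\triangleq q_j^2-q_j'^2=2\int_0^H(q_j-t)^+dt$, and note that $z_j\ge2Hq_j'$. The quadratic drift satisfies:

$$\mathbb E[q_{j+1}^2-q_j^2]\le-\mathbb E[z_j]+H\,\mathbb E[q_j']+CH\le-\tfrac12\mathbb E[z_j]+CH$$

Summing over $j$ shows that the long-run average of $\mathbb E[z_j]$ is at most $CH$, and that of $\mathbb E[q_j']$ is at most $C$. The expected integral of $Q_n$ per epoch, including the pause, therefore averages at most $CVLH$. This gives $\overline Q\le CVL$. □

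## V. Tradeoff Exponents

Take $V=1$ unless stated otherwise. Say that a system has *exponent* $\gamma$ if $(1+J^*(S,1))/S^\gamma$ is bounded above and below by powers of $\log S$ for large $S$.

Suppose $\Phi(\eta)+\eta\asymp\eta^\theta$ as $\eta\to0$. If $\theta=1$, then (4) gives $J^*(S,1)=O(\log S)$. If $0\le\theta<1$, it gives:

$$cS^\gamma(\log S)^{\gamma-1}\le J^*(S,1)\le CS^\gamma(\log S)^{1-\gamma},\qquad\gamma=\frac{1-\theta}{2-\theta} \tag{13}$$

### A. Relation to Spectral Factorization

Define $G(z)\triangleq\hat g(z)$. Its non-zero entries have the form $\mu_{mn}/(1+z)$ or $h_m(z)$. When the linear program and its dual have unique solutions, $G(0)$ is the optimal basis matrix with slack variables eliminated, and so is square and invertible.

Define $dP\triangleq d\omega/(\pi(1+\omega^2))$. When $G$ is square and $\det G$ is not identically zero, define the (possibly infinite) quantity:

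$$\Theta(\eta)\triangleq\int_{\mathbb R}\log\det\big(G(i\omega)^*G(i\omega)+\eta^2\mathrm{Id}\big)\,dP-\log|\det G(1)|^2$$

*Theorem 3:*

(a) If the rows of $G(z_0)$ are linearly dependent for some $z_0$ with $\operatorname{Re}z_0>0$, the exponent is $1/2$.

(b) Suppose $G$ is square and $\det G\not\equiv0$. Then $\Phi\le C\min[1,\Theta]$. If each tight type has an optimal mode with a density, then also $\min[1,\Theta]\le C(\Phi+\eta)$ for $\eta\le1$.

(c) Suppose $G$ is square and rational, and (a) does not apply. Let $r$ be the largest order of a pole of $G^{-1}$ on the imaginary axis or at infinity. Then the exponent is $(r-1)/(2r-1)$.

For example, $G$ is rational when the optimal modes have phase-type processing times and no type has $I_k^*=I_k^{max}$.

*Proof:* (a) Take $y\ne0$ with $y^TG(z_0)=0$. Each type has an optimal mode, and $h_m(z_0)\ne0$. So $y_n\ne0$ for some tight class $n$. Then $y^T\hat r^n(z_0)=y_n/(1+z_0)$ for every $\eta$. Since $|\hat r^n(z_0)|\le\|r^n\|/\sqrt{2\operatorname{Re}z_0}$, we have $\Phi\asymp1$. Apply (13).

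(b) The spectral factorization theorem [13] states that a Hermitian matrix function on the imaginary axis, bounded above and below by positive constants, equals $F^*F$ for some $F$ such that $F$ and $F^{-1}$ are bounded and analytic on the right half-plane. Apply it to $G^*G+\eta^2\mathrm{Id}$, and define $M\triangleq G(1)F(1)^{-1}$. The Poisson formula for $\log|\det F|$ gives $|\det M|^2=e^{-\Theta}$.

An inner product with $e^{-t}$ evaluates a transform at $z=1$. So, for a unit vector $y$ and $\hat f=F\hat u$:

$$\|e^{-t}y-g*u\|^2+\eta^2\|u\|^2=\tfrac12-2\operatorname{Re}\,y^*M\hat f(1)+\|f\|^2$$

The minimum is $\frac12(1-|M^*y|^2)$, attained at $f=e^{-t}M^*y$. For real $y$, taking real parts shows that complex $u$ give no advantage. The singular values $\varsigma_j$ of $M$ are thus at most 1. The minima summed over all coordinate vectors $y$ equal:

$$\tfrac12\sum_j(1-\varsigma_j^2)\asymp1-\prod_j\varsigma_j^2\asymp\min[1,\Theta]$$

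The class coordinates contribute $\Phi$ to this sum. Under the density assumption, Lemma 3 bounds the type coordinates by $C(\Phi+\eta)$.

(c) Recall that $\det G$ is *outer* if $\int\log|\det G(i\omega)|\,dP=\log|\det G(1)|$. In that case, with $|\cdot|$ the operator norm:

$$\Theta(\eta)\asymp\int\log\big(1+\eta^2|G(i\omega)^{-1}|^2\big)\,dP \tag{14}$$

A bounded rational function with no zeros in the open right half-plane is outer. A pole of order $j$ on the axis contributes $\asymp\int\log(1+\eta^2|x|^{-2j})\,dx\asymp\eta^{1/j}$ to (14). The substitution $x=1/\omega$ gives the same result at infinity, where there is a pole because $G(\infty)=0$. The rest of the axis contributes $O(\eta^2)$.

A constant $T_m$ has a non-rational $h_m$, so the density assumption of (b) holds. Hence $\Phi+\eta\asymp\eta^{1/r}$. □

### B. Two Speeds

Consider one class and one server type. Besides the null mode, there is a fast mode 1 and a slow mode 2. Each serves one job. Assume $d_1<d_2$, $e_1>e_2$, and $1/d_2<\lambda<1/d_1$.

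*Theorem 4:* Suppose $D_1$ and $D_2$ are gamma with a common shape $a>0$, and define $\gamma=a/(2a+1)$. For large $S$, every policy has:
$$\Delta+\overline Q\ge cS^\gamma(\log S)^{\gamma-1}$$
The algorithm of Section IV achieves:
$$\Delta\le C\log S,\qquad\overline Q\le CS^\gamma(\log S)^{1-\gamma}$$

Thus systems with the same linear program realize every exponent in $(0,1/2)$. Intuitively, a change in the speed of new frames frees about $St^{a+1}$ servers within a short time $t$, while the noise over that time is about $\sqrt{St}$. The two are equal when both are about $S^\gamma$.

*Proof:* Define $\nu=(e_2-e_1)/(d_2-d_1)<0$ and $\alpha=e_1-\nu d_1>0$. Then (2) holds with $I^*=0$, $c_1=c_2=0$, $\sigma=p-\nu>0$, and a positive reduced cost for the null mode. The equations $x_1+x_2=\lambda$ and $d_1x_1+d_2x_2=1$ have a positive solution. So modes 1 and 2 are the optimal modes, and the class and the type are tight. We have:

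$$\det G=\frac{h_2-h_1}{1+z},\qquad h_2-h_1=\frac{(1+d_1z/a)^{-a}-(1+d_2z/a)^{-a}}z$$

For $\operatorname{Re}z\ge0$ and $z\ne0$, we have $|1+d_1z/a|<|1+d_2z/a|$, so the numerator is non-zero. At $z=0$, $h_2-h_1=d_2-d_1$. Further, $(1+z)^{a+1}(h_2-h_1)$ has a non-zero limit at infinity. This function and its reciprocal are therefore bounded on the half-plane.

It follows that $\det G$ is outer and $|G(i\omega)^{-1}|\asymp(1+|\omega|)^{a+1}$. Theorem 3(b) and (14) give $\Phi+\eta\asymp\eta^{1/(a+1)}$. The lower bound follows from (13).

For the upper bound, allow general $V$. Take $\Omega\ge1$ and $\varphi(z)=(1+z/\Omega)^{-a-1}$, and use:

$$\hat u_1=\frac{\varphi h_2}{h_2-h_1},\qquad\hat u_2=\frac{-\varphi h_1}{h_2-h_1}$$

The type residual is zero. The class residual has transform $(1-\varphi)/(1+Vz)$. Also $|\hat u|\le C|1+z|^a|\varphi|$. Hence:

$$\Phi(\eta)\le\frac C{V^2\Omega}+C\eta^2\Omega^{2a+1}$$

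Theorem 2 applies with $\eta=\Gamma(\log S)/S$, $\Omega=c(S/\log S)^{1/(2a+1)}$, and $V=C(S/\log S)^\gamma$. □

### C. Constant Processing Times

*Theorem 5:* Suppose there is one server type, all processing times are constant, and $G(0)$ is square and invertible.

(a) If the type is loose, or some optimal mode serves no tight class, then $J^*(S,1)=O(\log^2S)$.

(b) Otherwise, the exponent is $1/2$ whenever the values $T_m$ of the optimal modes are linearly independent over the rationals.

*Proof:* Let $N'$ be the number of tight classes. Let $\mu$ be the service matrix restricted to tight classes and optimal modes, with columns $\mu_m$.

(a) If the type is loose, then $G=\mu/(1+z)$, and (14) gives $\Phi=O(\eta)$. Otherwise, let $m$ be the optimal mode with $\mu_m=0$. Then $\det G$ is a constant multiple of $h_m(z)(1+z)^{-N'}$, which is outer. By cofactors:

$$|G(i\omega)^{-1}|\le\frac C{|h_m(i\omega)|}\le\frac{C|\omega|}{|\sin(\omega T_m/2)|}$$

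For $j\ne0$, the period centered at $2\pi j/T_m$ contributes at most $Cj^{-2}\log(1+\eta|j|)$ to (14). The central period contributes $O(\eta^2)$. So $\Phi=O(\eta\log(1/\eta))$. In both cases Theorem 2 applies with $\eta=C(\log^2S)/S$.

(b) The matrix $\mu$ has rank $N'$ and $N'+1$ columns. Let $\beta$ span its kernel, with its sign chosen so that $\beta_0\triangleq\sum_m\beta_m\ge0$. The columns of $\mu$ are non-negative and non-zero, so $\beta$ has entries of both signs. Expanding along the type row shows that, in the open right half-plane, $\det G$ has the same zeros as:

$$\Lambda(z)\triangleq\beta_0-\sum_m\beta_me^{-zT_m}$$

Suppose $\beta_0>0$. We use a standard argument from the theory of difference equations [15]. By Kronecker's theorem, the points $(e^{-i\omega T_m})_m$ are dense in the torus. So some vertical translates $\Lambda(z+i\omega_j)$ converge locally uniformly to $\beta_0-\sum_m|\beta_m|e^{-zT_m}$. This limit is negative at 0 and positive for large real $z$, so it has a positive zero. By Hurwitz's theorem, $\Lambda$ has a zero in the open right half-plane. Apply Theorem 3(a).

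Suppose $\beta_0=0$. Then there is a $y$ with $y\cdot\mu_m=1$ for all optimal $m$. Choose $n$ with $y_n\ne0$, and define $f(t)=\int_0^t\sum_mu_m^n$. For $t<\min_mT_m$, the type coordinate of $r^n$ is $-f$. The class coordinates, weighted by $y$, sum to $y_ne^{-t}-f+e^{-t}*f$. So the norm of $y_ne^{-t}$ on this interval is at most $C\|r^n\|$. Thus $\Phi\asymp1$, and (13) applies. □

The independence assumption cannot be dropped. Take one class with $1<\lambda<3/2$, and two non-null modes with $(\mu,D,e)=(1,1,1)$ and $(3,2,4)$. The multipliers $\alpha=2$ and $\nu=-1$ show that both modes are optimal, with $I^*=0$. Then:

$$\det G(z)=\frac{h_1(z)(e^{-z}-2)}{1+z}$$

The factor $e^{-z}-2$ and its reciprocal are bounded on the half-plane. So the proof of (a) gives $J^*(S,1)=O(\log^2S)$. If the duration 2 is replaced by any sufficiently close irrational number, part (b) gives exponent $1/2$.

## VI. Conclusions

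This work characterizes, up to logarithms, the optimal weighted sum of excess power and backlog for many asynchronous servers under the assumptions of Section II. Mean values determine the minimum power. The cost of approaching it depends on the distributions of the frame lengths, and one causal least-squares problem captures this dependence.

Several questions remain. The bounds do not resolve total excess power below order $\log S$, and the logarithmic factors may not be necessary. Infinite mode sets are not covered. Finally, unlike the algorithm of [1], the ticket algorithm is centralized and uses the arrival rates. Theorem 1 applies equally to distributed algorithms that do not know these rates, but we have not shown that they can attain it.
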